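\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cons}{\mathit{Cons}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\Mark}{{\triangleright}}
\newcommand{\imp}{\;\longrightarrow\;}
\newcommand{\eqv}{\;\longleftrightarrow\;}

\begin{document}

\title{The $\forall\exists$ Fragment of Linear Real Arithmetic with One Unary Uninterpreted Predicate is $\Sigma^2_1$-Complete}
\author{Claude}
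\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear arithmetic over the ordered real numbers is decidable. With one uninterpreted unary predicate $P$, ranging over arbitrary sets of reals, satisfiability becomes $\Sigma^1_1$-hard. This was shown by Horbach, Voigt, and Weidenbach, who left the upper bound open. We show that the problem is complete for $\Sigma^2_1$, the existential level of third-order arithmetic, and thus lies outside the analytical hierarchy. When terms have rational coefficients, hardness holds already for sentences $\forall x\exists y.\ \theta(x)\wedge P(y)\wedge P(x-y)$ with quantifier-free $\theta$. One such sentence is satisfiable if and only if the continuum hypothesis holds.

For the same language we determine the degree of every quantifier prefix. Satisfiability is decidable for $\exists^*$, $\Pi^0_1$-complete for $\forall^+$, $\Sigma^1_1$-complete for $\exists^+\forall^+$, and $\Sigma^2_1$-complete in all other cases, even for Horn sentences.

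Finally, we consider universal sentences with one unary function symbol in place of $P$. With one variable and no nesting of the function symbol, satisfiability is $\Sigma^1_3$-complete. A second variable or nesting makes it $\Sigma^2_1$-complete.
\end{abstract}

\section{Introduction}

In 1972 Downey \cite{Downey} proved that Presburger arithmetic with one uninterpreted unary predicate is undecidable. In 1991 Halpern \cite{Halpern} determined the exact degree: satisfiability is $\Sigma^1_1$-complete, and further uninterpreted symbols do not make it harder. Horbach, Voigt, and Weidenbach \cite{HVW} asked in 2017 how little quantification is needed. They obtained $\Pi^0_1$-completeness for universal sentences and $\Sigma^1_1$-completeness for one $\forall\exists$ alternation, and they carried both lower bounds over to the ordered reals. Halpern's upper bound does not apply to that domain. Their Theorem~15 therefore states only $\Sigma^1_1$-hardness, and the degree of the problem over the reals remained open.

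The subject was developed further in Voigt's thesis \cite{Voigt}. More recently, Boigelot, Fontaine, and Vergain \cite{BFV} showed that difference constraints over the reals suffice for undecidability with one unary predicate. In model theory, Hieronymi and Tychonievich \cite{HT} proved that $\langle\Real,<,+,\alpha\Nat,\beta\Nat,\gamma\Nat\rangle$ defines multiplication whenever $\alpha,\beta,\gamma$ are linearly independent over $\Rat$. Their theorem leads one to expect a very high degree when quantification is unrestricted. For sentences with one alternation, however, we know of no earlier lower bound above $\Sigma^1_1$.

In the main part of this paper, Section~\ref{sec:encoding}, we raise the bound of \cite{HVW} as far as it can be raised. We fix the axiom
\[ \varphi_{\mathrm{basis}} \;:=\; \forall x\exists y.\; P(y)\wedge P(x-y), \]
which says that $P+P=\Real$. The question whether a given universal sentence in one variable, with rational coefficients, has a model that satisfies this axiom is $\Sigma^2_1$-complete (Theorem~\ref{thm:main}). No additional quantifiers or uninterpreted symbols can make satisfiability harder. The result also settles the subtraction-free fragment considered in \cite{HVW} (Remark~\ref{rem:signature}), and it yields a two-variable sentence whose satisfiability is equivalent to the continuum hypothesis (Corollary~\ref{cor:CH}). For the prefix $\forall\exists$, both the order and an argument of $P$ containing two variables are necessary for this degree (Proposition~\ref{prop:necessary}).

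In Section~\ref{sec:parameter} we turn to the opposite alternation. The prefix $\exists\forall$ is $\Sigma^1_1$-complete over the reals, although it lies in $\Sigma^0_2$ over the natural numbers. This completes the classification of all prefixes (Theorem~\ref{thm:prefix}). In Section~\ref{sec:functions} we consider the universal Horn fragment with a unary function symbol, which is undecidable by Theorem~7 of \cite{HVW}. Its degree turns out to depend on the number of variables and on nesting (Theorem~\ref{thm:functions}). Section~\ref{sec:reasoning} draws some consequences for automated reasoning.

Several ingredients are borrowed. Treating a formula as a set of tuples and a quantifier as a cylindrification goes back to Tarski \cite{HMT}. Writing an interval as a sum of digit-restricted Cantor sets is classical, as is coding infinite sequences by continued fractions. Je\.z and Okhotin \cite{JO} use digit encodings and sums of sets of integers to represent the hyperarithmetical sets. Placing gadgets far apart to control their sums is a standard device, see e.g.\ \cite{AFSW}. Our way of simulating third-order arithmetic with infinite bit sequences is similar to that of Fortin, Kuijer, Totzke, and Zimmermann \cite{FKTZ} for HyperCTL$^*$. What we add is that the single axiom $\varphi_{\mathrm{basis}}$ can both force all bit sequences to be present and simulate every quantifier over them.

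\section{Preliminaries}

\subsection{Linear real arithmetic with uninterpreted symbols}

\emph{Terms} are built from variables and rational constants by addition and by multiplication with rational scalars. \emph{Atoms} have the form $s=t$, $s<t$, $s\le t$, or $P(t)$. A sentence is \emph{satisfiable} if it is true over $\Real$, with the standard meaning of the arithmetic symbols, for some set $P\subseteq\Real$. Other uninterpreted symbols occur only where we say so. We use the same letter for a symbol and its interpretation. For sets of reals, $Y+Z$ denotes $\{y+z \mid y\in Y,\, z\in Z\}$, and translates and scalar multiples are written analogously. We work in ZFC.

A prenex sentence is \emph{Horn} if its matrix is a conjunction of clauses with at most one positive literal each. Arithmetic literals can always be made negative: $s\le t$ is equivalent to $\neg(t<s)$, $s<t$ is equivalent to $\neg(t\le s)$, and a clause containing $s=t$ splits into two clauses containing $\neg(s<t)$ and $\neg(t<s)$, respectively. We apply this transformation tacitly.

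\subsection{Existential third-order arithmetic}

For the arithmetical and analytical hierarchies and their normal forms we refer to \cite{Rogers}. Hardness is meant with respect to computable many-one reductions. A \emph{$\Sigma^2_1$-formula} has the form $\exists\cX_1\ldots\cX_r.\,\Phi$, where the $\cX_i$ range over sets of subsets of $\Nat$, and $\Phi$ is a formula of second-order arithmetic that may contain atoms $\cX_i(X)$. The class $\Sigma^2_1$ consists of the subsets of $\Nat$ defined by such formulas. The set of true sentences of second-order arithmetic reduces to the set of true $\Sigma^2_1$-sentences, and a $\Sigma^2_1$-hard set is not analytical.

\begin{proposition}\label{prop:upper}
Satisfiability of sentences of linear real arithmetic with arbitrary uninterpreted predicate and function symbols lies in $\Sigma^2_1$.
\end{proposition}
\begin{proof}
Code reals by their cuts in $\Rat$, so that the interpreted symbols become arithmetical. A sentence is satisfiable if and only if there are an interpretation and a set of pairs $\langle\text{subformula},\text{assignment}\rangle$ that obeys Tarski's truth conditions and contains the sentence. Both objects can be coded by sets of subsets of $\Nat$. The conditions on them quantify only over natural numbers and reals.
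\end{proof}

Let $\cB:=\langle 2^\Nat,\Cons_0,\Cons_1\rangle$ be the structure of all infinite bit sequences, where $\Cons_b(\alpha,\beta)$ means that $\beta=b\alpha$, the result of putting the bit $b$ in front of $\alpha$. The following routine fact is the starting point of our reduction.

\begin{lemma}\label{lem:streams}
From a $\Sigma^2_1$-sentence one can compute a relational first-order sentence $\psi$ with equality such that the former is true if and only if some expansion of $\cB$ satisfies $\psi$.
\end{lemma}
\begin{proof}
The maps $\alpha\mapsto b\alpha$ are definable. So is the sequence $\mathbf 0=000\ldots$, the only solution of $\alpha=0\alpha$. We represent $n\in\Nat$ by $e_n:=0^n1\mathbf 0$. The axiom
\[ \neg\Num(\mathbf 0)\;\wedge\;\forall\alpha.\; \Num(\alpha)\eqv\bigl(\alpha=1\mathbf 0\;\vee\;\exists\beta.\ \alpha=0\beta\wedge\Num(\beta)\bigr) \]
holds for $\Num=\{e_n\mid n\in\Nat\}$ and for no other set. Indeed, it puts every $e_n$ into $\Num$. Conversely, a member of $\Num$ differs from $\mathbf 0$ and so has the form $0^n1\gamma$. Removing the leading zeros gives $\Num(1\gamma)$, whence $\gamma=\mathbf 0$.

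The successor function on $\Num$ is $\nu\mapsto0\nu$. Hence the usual recursion equations force two ternary symbols to denote addition and multiplication on $\Num$. Similarly, the axioms
\[ E(e_0,\alpha)\eqv\exists\beta.\ \alpha=1\beta \qquad\text{and}\qquad E(0\nu,b\alpha)\eqv E(\nu,\alpha), \]
for all $\alpha$, all $\nu\in\Num$, and $b\in\{0,1\}$, say that $E(e_n,\alpha)$ holds exactly if $\alpha(n)=1$. With $E$ as membership, the elements of $2^\Nat$ represent every subset of $\Nat$ exactly once. Let $\psi$ be the conjunction of these axioms and the resulting translation of $\Phi$, with the $\cX_i$ read as unary predicate symbols.
\end{proof}

\section{Encoding existential third-order arithmetic}\label{sec:encoding}

\subsection{Informal outline of the encoding}

Suppose that $\psi$ has $k$ variables. We store a $k$-tuple of bit sequences in one real number by interleaving the sequences as $k$ tracks of its binary expansion. One further track is left empty, which makes the expansion unique. Each subformula of $\psi$ then corresponds to a set of reals. Changing one entry of a tuple amounts to adding and subtracting numbers that use only one track. Quantifiers can therefore be described by inclusions of the form $A\subseteq Y+Z$, which we call \emph{coverings}.

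For this to work, the set of numbers that use given tracks must be determined exactly. A self-similarity condition in one variable excludes all unwanted numbers, but it does not force all the wanted ones to be present. This is again achieved by a covering: every number in $[0,1]$ must split into its part on the given tracks and its part on the remaining tracks.

In a second step we place all these sets at distant positions of a single set $P$. We add padding such that $P+P$ automatically contains every real number except those at which a covering is tested. All coverings then merge into $\varphi_{\mathrm{basis}}$.

\subsection{Formal encoding by covering systems}

Let $I:=[-1,1]$. A \emph{covering system} consists of finitely many unary predicate symbols, a sentence $\forall x.\,\theta(x)$ with $\theta$ quantifier-free over these symbols, and finitely many coverings $A\subseteq Y+Z$ between them. A \emph{solution} interprets the symbols by subsets of $I$ so that the sentence is true over $\Real$ and all coverings hold. In a covering we may also use any subset of $I$ that is defined by a quantifier-free formula in one variable, since $\theta$ can equate a fresh symbol with that formula.

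Let $\psi$ be as in Lemma~\ref{lem:streams}, with variables among $v_0,\ldots,v_{k-1}$, $k\ge2$, and built with $\neg,\wedge,\exists$. We may assume that every equation in $\psi$ is between two distinct variables and that every other atom has the form $R(v_0,\ldots,v_{r-1})$, where $r$ is the arity of $R$. For the latter, rename the variables so that sufficiently many of the first ones are unused, and replace $R(w_0,\ldots,w_{r-1})$ with $\exists v_0\ldots v_{r-1}.\ \bigwedge_i v_i=w_i\wedge R(v_0,\ldots,v_{r-1})$.

We set $B:=2^{k+1}$ and $V:=\{0,\ldots,k-1\}$. For $S\subseteq\{0,\ldots,k\}$ let $\overline S:=\{0,\ldots,k\}\setminus S$ and
\[ \Delta_S:=\Bigl\{\sum_{i\in S'}2^i \Bigm| S'\subseteq S\Bigr\},\qquad
K_S:=\Bigl\{\sum_{n\ge0}d_nB^{-n-1}\Bigm| d_0,d_1,\ldots\in\Delta_S\Bigr\}\subseteq[0,1]. \]
For every such $S$ we introduce a symbol $X_S$ and the conditions
\begin{gather}
X_S(0)\;\wedge\;\forall x.\; X_S(x)\eqv\bigvee_{d\in\Delta_S}X_S(Bx-d), \label{eq:self}\\
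[0,1]\subseteq X_S+X_{\overline S}. \label{eq:split}
\end{gather}

\begin{lemma}\label{lem:cantor}
The sets $X_S:=K_S$ solve (\ref{eq:self}) and (\ref{eq:split}). Every solution satisfies $X_S=K_S$ for all $S\subseteq V$.
\end{lemma}
\begin{proof}
The sets $K_S$ satisfy (\ref{eq:self}) by definition. They satisfy (\ref{eq:split}) because every digit in base $B$ is the sum of a digit in $\Delta_S$ and a digit in $\Delta_{\overline S}$.

Consider any solution, any $S$, and $x\in X_S$. Iterating (\ref{eq:self}) from left to right gives digits $d_n\in\Delta_S$ and numbers $x_N\in X_S\subseteq I$ with $x=\sum_{n<N}d_nB^{-n-1}+B^{-N}x_N$ for all $N$. Hence $X_S\subseteq K_S$.

Now let $S\subseteq V$ and $x\in K_S$, and fix an expansion of $x$ with digits in $\Delta_S$. If it has only finitely many nonzero digits, then $x\in X_S$ follows from $X_S(0)$ by applying (\ref{eq:self}) from right to left. Otherwise it is the only base-$B$ expansion of $x$, because it does not end in zeros and does not contain the digit $B-1$. By (\ref{eq:split}) we have $x=y+z$ with $y\in X_S\subseteq K_S$ and $z\in K_{\overline S}$. Adding the corresponding expansions of $y$ and $z$ produces no carries and thus yields the expansion of $x$. Its digits have no bits in $\overline S$, so $z=0$ and $x=y\in X_S$.
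\end{proof}

For $\alpha\in2^\Nat$ let $[\alpha]:=\sum_{n\ge 0}\alpha(n)B^{-n-1}$. The \emph{code} of a tuple $\langle\alpha_0,\ldots,\alpha_{k-1}\rangle$ is $\sum_{i\in V}2^i[\alpha_i]$. Distinct tuples have distinct codes, again because the digit $B-1$ does not occur. For $j\in V$ we abbreviate
\[ U:=X_V,\qquad C_j:=X_{\{j\}},\qquad D_j:=X_{V\setminus\{j\}}. \]
By Lemma~\ref{lem:cantor}, $U$ is the set of all codes and $C_0$ is the set of all numbers $[\alpha]$. Moreover, every code $x$ has exactly one decomposition $x=y+z$ with $y\in C_j$ and $z\in D_j$. Here $z$ codes the tuple obtained by replacing the $j$-th entry with $\mathbf 0$. We denote this $z$ by $x^{(j)}$.

For every subformula $\chi$ of $\psi$ we introduce a symbol $T_\chi$, intended to hold the codes of the assignments that satisfy $\chi$. Different occurrences of the same subformula share their symbol. We require $T_\chi\subseteq U$ and, for every $j\in V$ such that $v_j$ is not free in $\chi$,
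\begin{equation}\label{eq:indep}
T_\chi\subseteq C_j+(D_j\cap T_\chi),\qquad U\setminus T_\chi\subseteq C_j+(D_j\setminus T_\chi).
\end{equation}
Depending on the shape of $\chi$, we add the following conditions.
\begin{description}[font=\normalfont]
\item[If $\chi$ is $v_i=v_j$:]
$\forall x.\; X_{\{i,j\}}(x)\imp\bigl(T_\chi(x)\leftrightarrow C_0\bigl(\tfrac{x}{2^i+2^j}\bigr)\bigr)$.
\item[If $\chi$ is $\Cons_b(v_0,v_1)$:]
$\forall x.\; X_{\{0,1\}}(x)\imp\bigl(T_\chi(x)\leftrightarrow C_0\bigl(\tfrac{Bx-2b}{B+2}\bigr)\bigr)$.
\item[If $\chi$ is any other atom:] no further condition.
\item[If $\chi$ is $\neg\chi'$:] $T_\chi=U\setminus T_{\chi'}$.
\item[If $\chi$ is $\chi'\wedge\chi''$:] $T_\chi=T_{\chi'}\cap T_{\chi''}$.
\item[If $\chi$ is $\exists v_j.\,\chi'$:] $T_{\chi'}\subseteq T_\chi$ and $D_j\cap T_\chi\subseteq T_{\chi'}+(-C_j)$.
\end{description}
Finally, we require $T_\psi(0)$. Every condition is a covering or a universal sentence in one variable, so we have described a covering system.

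\begin{lemma}\label{lem:system}
This covering system has a solution if and only if some expansion of $\cB$ satisfies $\psi$.
\end{lemma}
\begin{proof}
We first determine what the conditions say once $X_S=K_S$ for all $S\subseteq V$.
\begin{enumerate}[label=(\alph*)]
\item By uniqueness of decompositions, (\ref{eq:indep}) says that $x\in T_\chi$ is equivalent to $x^{(j)}\in T_\chi$ for all codes $x$. In other words, membership in $T_\chi$ does not depend on the $j$-th entry.
\item Let $x=2^i[\alpha_i]+2^j[\alpha_j]$. Then $x/(2^i+2^j)\in C_0$ means that $x=2^i[\alpha]+2^j[\alpha]$ for some $\alpha$. Since coding is injective, this is equivalent to $\alpha_i=\alpha_j$.
\item Let $x=[\alpha_0]+2[\alpha_1]$. As $[b\alpha]=(b+[\alpha])/B$, the equation $(Bx-2b)/(B+2)=[\alpha]$ is equivalent to $x=[\alpha]+2[b\alpha]$. It holds for some $\alpha$ exactly if $\alpha_1=b\alpha_0$.
\item Let $\chi$ be $\exists v_j.\,\chi'$. Given (a), the first condition for $\chi$ says that $T_\chi$ contains every code that differs from a member of $T_{\chi'}$ at most in the $j$-th entry. The second says that for every $x\in T_\chi$ there is $y\in C_j$ with $x^{(j)}+y\in T_{\chi'}$. This is the converse inclusion.
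\end{enumerate}
If an expansion of $\cB$ satisfies $\psi$, then by (a)--(d) the sets $K_S$ and the intended sets $T_\chi$ form a solution.

Conversely, take a solution. Lemma~\ref{lem:cantor} applies. For each symbol $R$ other than $\Cons_0,\Cons_1$, membership in $T_{R(v_0,\ldots,v_{r-1})}$ depends only on the first $r$ entries, by (a). It thus defines an $r$-ary relation on $2^\Nat$, by which we interpret $R$. By induction on $\chi$, using (a)--(d), the set $T_\chi$ consists exactly of the codes of the assignments that satisfy $\chi$ in this expansion. Since $T_\psi$ is not empty, $\psi$ holds.
\end{proof}

\subsection{Reducing to one predicate and one existential axiom}\label{sec:one}

Consider a covering system with symbols $X_1,\ldots,X_m$, universal part $\forall x.\,\theta(x)$, and coverings $A_l\subseteq Y_l+Z_l$ for $l=1,\ldots,L$. Set $M:=8L+4$ and $s:=m+L+1$. Given any subsets $X_1,\ldots,X_m$ of $I$, we define
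\[ A:=\bigcup_{l=1}^L\,(A_l+4l)\;\subseteq\;(-M/2,\,M/2) \]
and the following pairs of subsets of $[-M,M]$:
\[ \langle G_r,H_r\rangle:=
\begin{cases}
\langle X_r,\ \emptyset\rangle & \text{for } 1\le r\le m,\\
\langle Y_l+4l,\ Z_l\rangle & \text{for } r=m+l,\ 1\le l\le L,\\
\langle [-M,M]\setminus A,\ \{0\}\rangle & \text{for } r=s.
\end{cases} \]
The pairs of the first kind store the sets $X_r$, those of the second kind test the coverings, and the last pair is padding. With $p_r:=7\cdot2^rM$ we put
\begin{equation}\label{eq:P}
P\;:=\;J\;\cup\;\bigcup_{r=1}^s\bigl((G_r+p_r)\cup(H_r-p_r)\bigr),
\qquad\text{where}\quad J:=\bigcup_{n\ge0}(-2)^n\,[M,\tfrac32M].
\end{equation}

\begin{lemma}\label{lem:sum}
The set (\ref{eq:P}) satisfies $P+P=\Real$ if and only if $A_l\subseteq Y_l+Z_l$ for all $l$.
\end{lemma}
\begin{proof}
The sum of the $n$-th and the $(n+1)$-st interval of $J$ is $(-2)^n[-2M,-M/2]$. These sums cover $(-\infty,-M/2]$ for even $n$ and $[M,\infty)$ for odd $n$. The last pair contributes $[-M,M]\setminus A$. Hence $P+P$ always contains $\Real\setminus A$.

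The absolute value of any member of $P$ lies in one of the intervals $2^n[M,\frac32M]$, $n\ge0$, or $[p_r-M,p_r+M]$, $1\le r\le s$. The interval around $p_r$ lies in the middle of the gap $(6\cdot2^rM,\,8\cdot2^rM)$ between two consecutive intervals of the first kind. All these intervals are therefore contained in $[M,\infty)$ and have pairwise distance at least $M/2$. Suppose that $y,z\in P$ and $|y+z|<M/2$. Then $y$ and $z$ have opposite signs, and $|y|$ and $|z|$ lie in the same interval. It cannot be of the first kind, since there only one sign occurs. Thus $y+z\in G_r+H_r$ for some $r$. Conversely, every $G_r+H_r$ is contained in $P+P$.

Let $a\in A_l$. We have shown that $a+4l\in P+P$ if and only if $a+4l\in G_r+H_r$ for some $r$. This sum is empty for $r\le m$ and disjoint from $A$ for $r=s$. For $r=m+l'$ it lies in $[4l'-2,4l'+2]$, which meets $[4l-1,4l+1]$ only if $l'=l$. So $a+4l\in P+P$ is equivalent to $a\in Y_l+Z_l$.
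\end{proof}

It remains to describe the shape (\ref{eq:P}) with one universal variable. We read every atom $X_r(t)$ as an abbreviation of $-1\le t\le1\wedge P(t+p_r)$. Membership in $G_r$ and $H_r$ is then expressed by quantifier-free formulas over $P$. Let $q:=2^{s+3}M$, so that $q>p_s+M$. Let $\theta^*(x)$ be the conjunction of $\theta(x)$ with
\begin{align}
|x|\le2q &\imp \Bigl(P(x)\eqv x\in J\vee\bigvee_{r=1}^s\bigl(G_r(x-p_r)\vee H_r(x+p_r)\bigr)\Bigr), \label{eq:inner}\\
|x|\ge q &\imp \bigl(P(x)\eqv P(-2x)\bigr). \label{eq:outer}
\end{align}
This is a quantifier-free formula, because $J\cap[-2q,2q]$ is a finite union of intervals.

\begin{lemma}\label{lem:single}
The covering system has a solution if and only if $\varphi_{\mathrm{basis}}\wedge\forall x.\,\theta^*(x)$ is satisfiable.
\end{lemma}
\begin{proof}
For $|x|\ge q$ we have $x\in J$ exactly if $-2x\in J$, and on this range the set (\ref{eq:P}) agrees with $J$. Given a solution, define $P$ by (\ref{eq:P}). Then $(P-p_r)\cap I=X_r$ for $r\le m$, so the abbreviations have their intended meaning and $\forall x.\,\theta^*(x)$ holds. Lemma~\ref{lem:sum} gives $\varphi_{\mathrm{basis}}$.

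Conversely, given a model $P$, put $X_r:=(P-p_r)\cap I$. These sets satisfy $\forall x.\,\theta(x)$. By (\ref{eq:inner}), $P$ agrees on $[-2q,2q]$ with the set (\ref{eq:P}) built from them. In particular it agrees with $J$ for $q\le|x|\le2q$, and (\ref{eq:outer}) propagates this agreement to all $|x|\ge q$. So $P$ equals the set (\ref{eq:P}), and the coverings hold by Lemma~\ref{lem:sum}.
\end{proof}

All constructions are effective. Proposition~\ref{prop:upper} and Lemmas~\ref{lem:streams}, \ref{lem:system}, and~\ref{lem:single} yield our main result.

\begin{theorem}\label{thm:main}
Satisfiability over $\Real$ is $\Sigma^2_1$-complete for sentences of the form
\[ \forall x\exists y.\;\theta(x)\wedge P(y)\wedge P(x-y), \]
where $\theta(x)$ is a quantifier-free formula of linear real arithmetic whose only uninterpreted symbol is the unary predicate $P$.
\end{theorem}

\begin{remark}\label{rem:signature}
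The signature $\langle0,1,+,\le,<,P\rangle$ of \cite{HVW} has neither subtraction nor fractions. In it, $\varphi_{\mathrm{basis}}$ reads $\forall x\exists yz.\ x=y+z\wedge P(y)\wedge P(z)$. In $\forall x.\,\theta(x)$ we can name each argument of $P$ by an additional universally quantified variable, and then clear denominators and negative coefficients in all arithmetic atoms. Hence the $(\forall^*\wedge\forall\exists^2)$-fragment of Theorem~15 in \cite{HVW} is $\Sigma^2_1$-complete as well.
\end{remark}

\begin{corollary}\label{cor:CH}
There is a sentence of the form in Theorem~\ref{thm:main} that, provably in ZFC, is satisfiable if and only if the continuum hypothesis holds.
\end{corollary}
\begin{proof}
The continuum hypothesis holds if and only if the subsets of $\Nat$ carry a linear order in which every element has countably many predecessors. For one direction, take an order of type $\omega_1$. For the other, note that in such an order any subset of size $\aleph_1$ is cofinal, so the domain is a union of $\aleph_1$ countable sets. Pairs and countable sequences of subsets of $\Nat$ are coded by single subsets. The existence of such an order is therefore a $\Sigma^2_1$-sentence, to which we apply the reduction.
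\end{proof}

\subsection{The Horn fragment}\label{sec:horn}

The encoding with a quantifier alternation in \cite{HVW} is not Horn. We obtain Horn sentences by giving up the fixed axiom and letting the existential variable select disjuncts.

Start again from a covering system, and this time read $X_r(t)$ as $-1\le t\le1\wedge P(t+3r)$. We can compute a number $b\ge1$ such that every arithmetic atom of $\theta(x)$, including the new guards, has a constant truth value on $[b,\infty)$ and on $(-\infty,-b]$. On these rays the guard of every $P$-atom that depends on $x$ is false. It therefore suffices to require $\theta(x)$ for $x\in[-b,b]$. The $l$-th covering says that for all $x\in I$ there is $y\in I$ with $A_l(x)\to Y_l(y)\wedge Z_l(x-y)$. After affine changes of the variables, the system has a solution if and only if a sentence of the form
\begin{equation}\label{eq:bounded}
\bigwedge_{l=0}^L\ \forall x\in[0,1]\ \exists y\in[0,1].\ \theta_l(x,y)
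\end{equation}
is satisfiable. The $\theta_l$ are quantifier-free, and they depend on $P$ only through $P\cap[2,\infty)$.

Write $\theta_l$ as a disjunction $\bigvee_{e=0}^{E}\theta_{l,e}$ of conjunctions of literals, repeating disjuncts so that $E$ does not depend on $l$. Then (\ref{eq:bounded}) is equivalent to
\[ \forall x\exists y.\ \Bigl(\bigvee_{e}y\in[2e,2e+1]\Bigr)\wedge\bigwedge_{l,e}\Bigl(x\in[2l,2l+1]\wedge y\in[2e,2e+1]\imp\theta_{l,e}(x-2l,\,y-2e)\Bigr). \]
Distributing each implication over the literals of its conclusion leaves at most one $P$-literal per clause.

\begin{theorem}\label{thm:horn}
Satisfiability over $\Real$ of Horn sentences with prefix $\forall\exists$ and one unary predicate $P$ is $\Sigma^2_1$-complete, even if $P$ occurs at most once in each clause.
\end{theorem}

\subsection{On the role of order and mixed arguments}

The sentences of Theorem~\ref{thm:main} use the order only to compare $x$ with constants, and $P(x-y)$ is their only atom with two variables. Neither feature can be dropped. Part (a) below is a folklore observation.

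\begin{proposition}\label{prop:necessary}~
\begin{enumerate}[label=(\alph*)]
\item Satisfiability of sentences without $<$ and $\le$ lies in $\Pi^0_1$.
\item Satisfiability of sentences $\forall x\exists y.\,\varphi$, where $\varphi$ is quantifier-free and no argument of $P$ contains both variables, lies in $\Sigma^1_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If such a sentence is consistent with the axioms of $\Rat$-vector spaces and $1\ne0$, then by the L\"owenheim--Skolem theorem it holds in such a space of cardinality $2^{\aleph_0}$. This space is isomorphic to $\Real$ by a linear map that preserves $1$. So satisfiability coincides with consistency.

(b) Write $\varphi$ as $\bigvee_e\Lambda_e(x,y)\wedge\lambda_e(x)\wedge\mu_e(y)$, where $\Lambda_e$ is a conjunction of linear equations and inequalities and $\lambda_e,\mu_e$ are conjunctions of $P$-literals. For fixed $x$, each $\Lambda_e$ defines an interval whose finite endpoints are among finitely many fixed terms $t_1(x),\ldots,t_n(x)$. Given a model, choose a countable set $W$ that contains a dense subset of each set $\{y\mid\mu_e(y)\}$. A witness in the interior of its interval can be replaced with one from $W$. Hence every $x$ satisfies
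\[ \bigvee_{i=1}^n\varphi\bigl(x,t_i(x)\bigr)\;\vee\;\bigvee\bigl\{\lambda_e(x)\bigm|\Lambda_e(x,w)\wedge\mu_e(w)\text{ holds for some }w\in W\bigr\}. \]
Conversely, this requirement implies $\exists y.\,\varphi$. Now guess a single real that codes $W$ and the countably many values of $P$ occurring in the formulas $\mu_e(w)$, $w\in W$. For each $x$ the requirement becomes a finite propositional formula in the variables $P(r)$, $r\in\Real$, which depends arithmetically on $x$ and the guess. By propositional compactness, all requirements and guessed values can be met together if and only if any finitely many of them can. This is a $\Pi^1_1$ condition on the guess.
\end{proof}

\section{One real parameter leads to $\Sigma^1_1$-completeness}\label{sec:parameter}

The prefixes not covered so far are those in $\exists^*\forall^*$. We begin with upper bounds. The first two are known, cf.\ Section~3.6 of \cite{HVW}.

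\begin{proposition}\label{prop:EAupper}
With one unary predicate, satisfiability over $\Real$ is decidable for $\exists^*$-sentences, in $\Pi^0_1$ for $\forall^*$-sentences, and in $\Sigma^1_1$ for $\exists^*\forall^*$-sentences. For $\exists^*\forall^*$-sentences of Presburger arithmetic with one unary predicate it lies in $\Sigma^0_2$.
\end{proposition}
\begin{proof}
Consider $\exists\bar c\,\forall\bar x.\,\varphi$ and fix values for $\bar c$. The instances of $\varphi$ are propositional formulas in the variables $P(r)$. By compactness they have a common model if and only if, for every $n$, any $n$ of them do. The latter is expressed by a formula $\eta_n(\bar c)$ without $P$: for all $\bar x_1,\ldots,\bar x_n$, one of the finitely many assignments of truth values to the occurring $P$-atoms satisfies the $n$ instances and gives equal values to atoms with equal arguments. Quantifiers can be eliminated effectively from $\eta_n$ \cite{FR}. Satisfiability is thus the $\Sigma^1_1$ condition $\exists\bar c\,\forall n.\,\eta_n(\bar c)$. Without $\bar c$ it is $\Pi^0_1$, and without $\bar x$ it reduces to the decidable condition $\exists\bar c.\,\eta_1(\bar c)$. Over $\Nat$, the truth of $\eta_n(\bar c)$ is decidable and $\bar c$ ranges over natural numbers, which gives $\Sigma^0_2$.
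\end{proof}

For the lower bound we use the $\Sigma^1_1$-complete problem whether a primitive recursive tree $T$ of finite sequences of positive integers has an infinite branch \cite{Rogers}. Continued fractions identify the infinite sequences of positive integers with the irrationals in $(0,1)$. We let the parameter $c$ guess a branch, and we let a Turing machine check it. The $n$-th tape cell will be placed at the fractional part $\{nc\}$ of $nc$.

For $c\in(0,1)$ let $s_n:=\lfloor(n+1)c\rfloor-\lfloor nc\rfloor\in\{0,1\}$. Then $s_n=0$ holds exactly if $\{nc\}+c<1$, and
\[ \{(n+1)c\}=\{nc\}+c-s_n. \]
The sums $s_0+\ldots+s_{n-1}=\lfloor nc\rfloor$ determine $c$ to within $1/n$. For irrational $c$, the partial quotients of $c$ are therefore computable from $s_0s_1\ldots$. From $T$ we construct a deterministic Turing machine $\cM$ with a one-way infinite tape, which has $s_0s_1\ldots$ on a read-only track and an initially blank work track. It computes the partial quotients in turn and halts when their sequence leaves $T$.

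The \emph{content} of a cell consists of its input bit, its work symbol, and the state if the head is present. We number the possible contents $1,\ldots,m$ and write $s(a)$ for the input bit of $a$. We may assume that cell $0$ has a special content $\Mark$, with $s(\Mark)=s_0=0$, and is never visited. Initially the head is on cell $1$, whose content is $h_{s_1}$, and every cell $n\ge2$ has the blank content $o_{s_n}$. There is a function $\delta$ that computes the next content of a cell $n\ge1$ from the present contents of cells $n-1,n,n+1$.

Let $\kappa:=2m+1$. Cell $n$ at time $\tau$ is represented at position $\pi(n,\tau):=\{nc\}+\kappa\tau$. We use the abbreviations
\begin{gather*}
Q_a(t):=P(t)\wedge P(t+a),\qquad \sigma_0(t):=t+c<1,\qquad \sigma_1(t):=t+c\ge1,\\
x^a:=x+c-s(a),\qquad x^{ab}:=x+2c-s(a)-s(b).
\end{gather*}
Let $\varphi_T(c,x)$ be the conjunction of the following formulas, for $i\in\{0,1\}$ and all contents $a,b,d$:
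\begin{align}
&0<c<1\;\wedge\;Q_\Mark(0)\;\wedge\;\bigl(\sigma_i(c)\imp Q_{h_i}(c)\bigr) \label{eq:start}\\
&x<1\wedge Q_a(x)\wedge\sigma_i(x^a)\imp Q_{o_i}(x^a) &&\text{if }a\ne\Mark \label{eq:blank}\\
&Q_\Mark(x)\imp Q_\Mark(x+\kappa) \label{eq:border}\\
&Q_a(x)\wedge Q_b(x^a)\wedge Q_d(x^{ab})\imp Q_{\delta(a,b,d)}(x^a+\kappa) \label{eq:step}\\
&\neg Q_a(0) &&\text{if }a\ne\Mark \label{eq:irr}\\
&\neg Q_a(x) &&\text{if $a$ contains a halting state.} \label{eq:halt}
\end{align}

\begin{lemma}\label{lem:tree}
The sentence $\exists c\,\forall x.\,\varphi_T$ is satisfiable if and only if $T$ has an infinite branch.
\end{lemma}
\begin{proof}
Write $a(n,\tau)$ for the content of cell $n$ at time $\tau$ in the run of $\cM$ on the input determined by $c$. In any model, (\ref{eq:start}) and (\ref{eq:blank}) give $Q_{a(n,0)}(\{nc\})$ for all $n$, by induction. If $c$ were rational, then $\{nc\}=0$ for some $n\ge1$, contradicting (\ref{eq:irr}). So $c$ is irrational. By induction on $\tau$, (\ref{eq:border}) and (\ref{eq:step}) give $Q_{a(n,\tau)}(\pi(n,\tau))$ throughout the run. By (\ref{eq:halt}) the machine never halts. Hence the partial quotients of $c$ form a branch of $T$.

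Conversely, let $c$ be the irrational whose partial quotients form a given branch. Then $\cM$ runs forever. Let $P$ consist of all numbers $\pi(n,\tau)$ and $\pi(n,\tau)+a(n,\tau)$. The numbers $\{nc\}$ are pairwise distinct, so two members of $P$ at integer distance belong to the same cell. The gaps between consecutive members belonging to one cell are alternately $a(n,\tau)\le m$ and $\kappa-a(n,\tau)>m$. Thus $Q_a(x)$ holds if and only if $x=\pi(n,\tau)$ and $a=a(n,\tau)$ for some $n,\tau$. In that case $x^a=\pi(n+1,\tau)$, and $x<1$ means $\tau=0$. Formulas (\ref{eq:start})--(\ref{eq:halt}) are therefore true statements about the run.
\end{proof}

Splitting the conclusions turns $\varphi_T$ into a conjunction of Horn clauses.

\begin{theorem}\label{thm:EA}
Satisfiability over $\Real$ of Horn sentences $\exists c\,\forall x.\,\varphi$ with one unary predicate $P$ is $\Sigma^1_1$-complete. This remains true if every argument of $P$ has the form $t$ or $x+t$, where $t$ does not contain $x$.
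\end{theorem}

To complete the picture, we need $\Pi^0_1$-hardness for a single universal quantifier. We claim no novelty for this case (cf.\ \cite{HVW,Voigt}) and include the short argument. Take any machine $\cM$ with the above conventions, run on the input $00\ldots$, and assume that it leaves a nonblank work symbol on every cell it visits. A cell with content $o_0$ is then always followed by another one. Use the positions $\pi(n,\tau):=\kappa2^n3^\tau$, formula (\ref{eq:halt}), and
\begin{gather*}
Q_\Mark(\kappa)\wedge Q_{h_0}(2\kappa)\wedge Q_{o_0}(4\kappa),\qquad Q_{o_0}(x)\imp Q_{o_0}(2x),\qquad Q_\Mark(x)\imp Q_\Mark(3x),\\
Q_a(x)\wedge Q_b(2x)\wedge Q_d(4x)\imp Q_{\delta(a,b,d)}(6x).
\end{gather*}
As before, every model satisfies $Q_{a(n,\tau)}(\pi(n,\tau))$ throughout the run, so $\cM$ does not halt. Conversely, if $\cM$ does not halt, define $P$ as in Lemma~\ref{lem:tree}. The positions are distinct multiples of $\kappa$, so the $Q_a$ hold only where intended, and $P$ is a model.

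Every prefix outside $\exists^*\forall^*$ contains $\forall\exists$, and vacuous quantifiers can be added freely. Together with Propositions~\ref{prop:upper} and~\ref{prop:EAupper} and Theorems~\ref{thm:horn} and~\ref{thm:EA}, this proves the following classification.

\begin{theorem}\label{thm:prefix}
Fix a quantifier prefix $w$. Satisfiability of prenex sentences of linear real arithmetic with prefix $w$ and one unary predicate is decidable if $w\in\exists^*$, $\Pi^0_1$-complete if $w\in\forall^+$, $\Sigma^1_1$-complete if $w\in\exists^+\forall^+$, and $\Sigma^2_1$-complete otherwise. The same holds for Horn sentences.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $\exists^*$ & $\forall^+$ & $\exists^+\forall^+$ & all other prefixes\\\hline
over $\Real$ & decidable & $\Pi^0_1$-complete & $\Sigma^1_1$-complete & $\Sigma^2_1$-complete\\
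over $\Nat$ & decidable & in $\Pi^0_1$ & in $\Sigma^0_2$ & in $\Sigma^1_1$
\end{tabular}
\caption{Satisfiability with one unary predicate. The bounds for Presburger arithmetic in the second row are from \cite{HVW}, Proposition~\ref{prop:EAupper}, and \cite{Halpern}.}
\label{tab:prefix}
\end{table}

\section{Universal sentences with a unary function symbol}\label{sec:functions}

In this section the only uninterpreted symbol is a function $f:\Real\to\Real$. All atoms are now comparisons of terms, so every universal sentence can be written in Horn form. We call a sentence \emph{flat} if no argument of $f$ contains $f$.

\subsection{Nesting or two variables}

In (\ref{eq:bounded}), replace every atom $P(t)$ with $f(t)>0$, and consider
\[ \forall xy.\ \bigwedge_{l=0}^L\bigl(0\le x\le1\wedge y=f(x-2l)\imp0\le y\le1\wedge\theta_l(x,y)\bigr). \]
The intervals $[-2l,1-2l]$ and $[2,\infty)$ are pairwise disjoint. So $f$ can independently store a Skolem function for each conjunct of (\ref{eq:bounded}) and the relevant part of $P$. This flat sentence is therefore satisfiable if and only if (\ref{eq:bounded}) is. Substituting $f(x-2l)$ for $y$ in the $l$-th conjunct gives an equivalent sentence in one variable in which $f$ is nested to depth two. Both fragments are thus $\Sigma^2_1$-complete.

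\subsection{Flat sentences in one variable}

In a flat sentence $\forall x.\,\varphi$, every argument of $f$ can be written as $ax+b$ with $a,b\in\Rat$. We call the argument \emph{ground} if $a=0$.

\begin{lemma}
Satisfiability of flat sentences $\forall x.\,\varphi$ lies in $\Sigma^1_3$. Without ground arguments it lies in $\Pi^1_2$.
\end{lemma}
\begin{proof}
The countable sets $O(r):=\{ar+b\mid a,b\in\Rat,\ a\ne0\}$ partition $\Real$, and $\Rat$ is one of them. An instance of $\varphi$ at a point of $O(r)$ refers only to values of $f$ on $O(r)\cup\Rat$. By the axiom of choice, the sentence is satisfiable if and only if there is a function $g:\Rat\to\Real$ such that
\begin{enumerate}[label=(\alph*)]
\item $g$ satisfies the instances at rational points, and
\item for every irrational $r$, some extension of $g$ to $O(r)\cup\Rat$ satisfies the instances at the points of $O(r)$.
\end{enumerate}
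These functions are coded by single reals, and satisfying the instances is arithmetical in $r$ and the codes. Hence the condition is $\Sigma^1_3$. Without ground arguments, (b) does not depend on $g$. We then have the conjunction of a $\Sigma^1_1$ and a $\Pi^1_2$ condition.
\end{proof}

For the lower bounds we use machines over the reals in the style of Blum, Shub, and Smale \cite{BSS}, without multiplication. Hierarchies obtained by quantifying over the inputs of real machines were studied by Cucker \cite{Cucker}. A \emph{register machine} has registers $r_1,\ldots,r_w$ holding nonnegative reals. Its program lines, numbered from $0$, contain instructions $r_i:=1$, $r_i:=r_j+r_h$, $r_i:=\max(r_j-r_h,0)$, jumps on the condition $r_i<r_j$, or \texttt{halt}. Such a machine can simulate any counter machine. By repeated addition it can test whether a number is an integer and compare it with any given rational. In particular, it can compute the partial quotients of an irrational input.

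\begin{lemma}
Satisfiability of flat sentences $\forall x.\,\varphi$ is $\Sigma^1_3$-hard. Without ground arguments it is $\Pi^1_2$-hard.
\end{lemma}
\begin{proof}
Let $S$ be a $\Sigma^1_3$ set. There is a computable relation $R$ such that
\[ n\in S\quad\text{if and only if}\quad\exists\alpha\,\forall\beta\,\exists\gamma\,\forall j.\ R(n,\alpha|_j,\beta|_j,\gamma|_j), \]
where $\alpha,\beta,\gamma$ range over infinite sequences of positive integers and $|_j$ denotes the prefix of length $j$. Given $n$, we construct a register machine that runs forever on input $\langle a,b,c\rangle$ exactly if $a$ is an irrational in $(0,1)$ and one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $c$ is a positive integer and $cb$ is an integer;
\item $b$ and $c$ are irrationals in $(0,1)$, and the sequences $\alpha,\beta,\gamma$ of partial quotients of $a,b,c$ satisfy $R(n,\alpha|_j,\beta|_j,\gamma|_j)$ for all $j$.
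\end{enumerate}
The machine first decides (i). If (i) holds, it halts unless $0<a<1$, and otherwise searches for a rational equal to $a$. If (i) fails, it halts unless $a,b,c\in(0,1)$, and otherwise searches in parallel for a rational equal to one of the inputs and for a $j$ that violates $R$. It halts as soon as a search succeeds. Case (i) takes care of exactly the rational values of $b$. Hence $n\in S$ if and only if
\begin{equation}\label{eq:game}
\text{there is $a\ge0$ such that for all $b\in[0,1)$ there is $c\ge0$ for which the run is infinite.}
\end{equation}

Let $\kappa:=w+1$. We say that the configuration with program line $\ell$ and register values $r_1,\ldots,r_w$ is \emph{stored at} $x$ if $f(x)=-1-\ell$ and $f(x+i)=r_i$ for $1\le i\le w$. The first conjunct of $\varphi$ starts a run at every point of $[0,1)$:
\begin{align*}
0\le x<1\imp{}& f(x)=-1\;\wedge\;f(x+1)=f(-1)\;\wedge\;f(-1)\ge0\\
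&\wedge\;f(x+2)=x\;\wedge\;f(x+3)\ge0\;\wedge\bigwedge_{3<i\le w}f(x+i)=0.
\end{align*}
For each line $\ell$ containing \texttt{halt} we add $f(x)\ne-1-\ell$. For each other line $\ell$ we add a conjunct saying that, if $f(x)=-1-\ell$, then the successor of the configuration stored at $x$ is stored at $x+\kappa$. This is a quantifier-free linear condition on $f(x),f(x+1),\ldots,f(x+\kappa+w)$.

In any model, an infinite run on $\langle f(-1),b,f(b+3)\rangle$ is stored at $b,b+\kappa,b+2\kappa,\ldots$, for each $b\in[0,1)$. So (\ref{eq:game}) holds. Conversely, assume (\ref{eq:game}), choose a suitable $c$ for each $b$, and store the runs in this way. This defines $f$ exactly once at each nonnegative real. Let $f$ have the value $a$ on the negative reals. Then $f(x)$ is negative only if $x=b+\kappa\tau$ for some $b\in[0,1)$ and $\tau\in\Nat$, so all conjuncts hold.

For a $\Pi^1_2$ set we omit $\alpha$, let the machine ignore $a$, and replace $f(-1)$ with $0$.
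\end{proof}

\begin{theorem}\label{thm:functions}
Consider universal sentences of linear real arithmetic whose only uninterpreted symbol is a unary function $f$. Satisfiability is
\begin{enumerate}[label=(\alph*)]
\item $\Pi^1_2$-complete for flat sentences in one variable without ground arguments,
\item $\Sigma^1_3$-complete for flat sentences in one variable,
\item $\Sigma^2_1$-complete for flat sentences in two variables, and also for sentences in one variable with $f$ nested to depth at most two.
\end{enumerate}
The same holds for Horn sentences.
\end{theorem}

\section{On the consequences for automated reasoning}\label{sec:reasoning}

Replacing integers with reals often makes a verification condition easier. The last two columns of Table~\ref{tab:prefix} show that it can have the opposite effect once uninterpreted predicates are present.

For universal sentences without uninterpreted constants or functions, hierarchic superposition is refutationally complete over the reals \cite{HVW}. The variable $c$ in Theorem~\ref{thm:EA} can be read as one uninterpreted constant, for instance an unknown delay. The clauses (\ref{eq:start})--(\ref{eq:halt}) then use only ground offsets and ground bounds on $x$, as in the integer fragment of Ge and de Moura \cite{GdM} discussed in Section~5.4 of \cite{HVW}. Over the reals, unsatisfiability of such Horn clauses is $\Pi^1_1$-complete. Hence there is no sound and refutationally complete effective calculus for them, even with an oracle for first-order arithmetic.

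With the prefix $\forall\exists$, or with a unary function and two universal variables, no analytical oracle makes the satisfiable or the unsatisfiable sentences enumerable. For these fragments the answer to a satisfiability query over the standard reals can depend on the continuum hypothesis.

\section{Conclusion}

We have closed the gap that \cite{HVW} left over the real numbers. With one unary predicate and one quantifier alternation, satisfiability is $\Sigma^2_1$-complete. When rational coefficients are available, it suffices to combine a universal sentence in one variable with the axiom $P+P=\Real$. In that language every quantifier prefix has one of four degrees, and restricting to Horn sentences changes none of them. For universal sentences with a unary function symbol, the intermediate degrees $\Pi^1_2$ and $\Sigma^1_3$ appear when there is one variable and no nesting.

\begin{thebibliography}{99}

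\bibitem{AFSW} A.~Abboud, N.~Fischer, R.~Safier, and N.~Wallheimer. Recognizing sumsets is NP-complete. arXiv:2410.18661, 2024.

\bibitem{BSS} L.~Blum, M.~Shub, and S.~Smale. On a theory of computation and complexity over the real numbers: NP-completeness, recursive functions and universal machines. \emph{Bull.\ Amer.\ Math.\ Soc.} 21, 1989.

\bibitem{BFV} B.~Boigelot, P.~Fontaine, and B.~Vergain. Decidability of difference logic over the reals with uninterpreted unary predicates. In \emph{CADE}, 2023. arXiv:2305.15059.

\bibitem{Cucker} F.~Cucker. The arithmetical hierarchy over the reals. \emph{J.\ Logic Comput.} 2, 1992.

\bibitem{Downey} P.~J. Downey. Undecidability of Presburger arithmetic with a single monadic predicate letter. Technical report, Harvard University, 1972.

\bibitem{FR} J.~Ferrante and C.~Rackoff. A decision procedure for the first order theory of real addition with order. \emph{SIAM J.\ Comput.} 4, 1975.

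\bibitem{FKTZ} M.~Fortin, L.~B. Kuijer, P.~Totzke, and M.~Zimmermann. HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL$^*$ satisfiability is $\Sigma^2_1$-complete. In \emph{MFCS}, 2021. arXiv:2105.04176.

\bibitem{GdM} Y.~Ge and L.~de Moura. Complete instantiation for quantified formulas in satisfiability modulo theories. In \emph{CAV}, 2009.

\bibitem{Halpern} J.~Y. Halpern. Presburger arithmetic with unary predicates is $\Pi^1_1$ complete. \emph{J.\ Symbolic Logic} 56, 1991.

\bibitem{HMT} L.~Henkin, J.~D. Monk, and A.~Tarski. \emph{Cylindric Algebras, Part I}. North-Holland, 1971.

\bibitem{HT} P.~Hieronymi and M.~Tychonievich. Interpreting the projective hierarchy in expansions of the real line. \emph{Proc.\ Amer.\ Math.\ Soc.} 142, 2014. arXiv:1203.6299.

\bibitem{HVW} M.~Horbach, M.~Voigt, and C.~Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212, 2017.

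\bibitem{JO} A.~Je\.z and A.~Okhotin. Representing hyper-arithmetical sets by equations over sets of integers. \emph{Theory Comput.\ Syst.} 51, 2012.

\bibitem{Rogers} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. MIT Press, 1987.

\bibitem{Voigt} M.~Voigt. \emph{Decidable Fragments of First-Order Logic and of First-Order Linear Arithmetic with Uninterpreted Predicates}. PhD thesis, Universit\"at des Saarlandes, 2019.

\end{thebibliography}

\end{document}
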